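# A Short Proof of Consistency under Relaxed Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

When the constraint linking a latent variable to an observed output is too expensive to impose, one can replace it with soft penalties and learn their weights along with the model. Steinhardt and Liang showed that, for a well-specified model, every optimum of the resulting likelihood reproduces the true distribution. We give a short, self-contained proof of this theorem. The relaxed likelihoods are probabilities of disjoint events, and this reduces the theorem to minimizing $t-a\log t$ over a single number $t$. We also obtain a sharp form of their loss bound for fixed weights, and a condition under which the learned weights must restore the exact supervision.

## 1 Introduction

This paper concerns learning problems in which the supervision makes inference hard. For instance, we may wish to map a question $x$ to a program $z$ while observing only the program's output $y$. Drawing programs from the model may be easy, yet drawing one that outputs $y$ may be infeasible.

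Steinhardt and Liang [1] address this by giving partial credit. They split the requirement that $z$ produce $y$ into $k$ tests, charge a penalty $\beta_j$ for failing test $j$, and fit $\beta$ together with the model parameters $\theta$. Their main guarantee [1, Proposition 3.3] is that this procedure recovers the true output distribution from infinite data. Its proof bounds a log-partition function, splits the loss into an entropy and a divergence, and invokes Gibbs' inequality for sub-normalized distributions, including its equality case.

In this paper, we prove the same guarantee from a sampling description of the model and one derivative. The argument needs no partition-function estimate and quotes no information-theoretic result. It allows any model family, and it retains the hard constraint $\mathbb T$ that the analysis in [1] sets to $1$.

Section 2 defines the relaxation and the sampling description. Section 3 states the theorem and two complements, and Section 4 discusses earlier work. The complete proof of the theorem consists of Appendices A and B.1.

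## 2 Framework

We use the setting of [1]. An input $x$ gives rise to a discrete latent variable $z\in\mathcal Z$ with distribution $p_\theta(z\mid x)$, and we observe $y=f(z)\in\mathcal Y$. Write $p_\theta(y\mid x)$ for the induced distribution of $y$, and $p^*$ for the true distribution of $(x,y)$.

**Definition 2.1.** A *logical decomposition* of the constraint $f(z)=y$ consists of

1. maps $\pi_j:\mathcal Y\to\mathcal Y_j$ into finite sets, such that $\pi=(\pi_1,\dots,\pi_k)$ is injective, and
2. a function $\mathbb T(z,y)\in\{0,1\}$ with $\mathbb T(z,f(z))=1$ for all $z$.

Finiteness of the $\mathcal Y_j$ is implicit in [1], since (1) below requires it. It implies that $\mathcal Y$ is finite.

**Example 2.2** (Word counts [1]). Let $z$ be a sentence of length $n\ge1$ and $y$ its multiset of words. We can take $\pi_j(y)\in\{0,\dots,n\}$ to be the count of word $j$, and let $\mathbb T$ require that $z$ use only words from $y$.

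**The relaxed likelihood.** Let $\psi_j(z,y)$ be $0$ if $\pi_j(f(z))=\pi_j(y)$ and $-1$ otherwise. For $\beta\in[0,\infty]^k$, define

$$A(\beta)=\sum_{j=1}^k\log\bigl(1+(|\mathcal Y_j|-1)e^{-\beta_j}\bigr),\tag{1}$$

$$p_{\theta,\beta}(y\mid x)=\sum_z p_\theta(z\mid x)\,\mathbb T(z,y)\exp\bigl(\beta^\top\psi(z,y)-A(\beta)\bigr),\tag{2}$$

$$L(\theta,\beta)=\mathbb E_{p^*}[-\log p_{\theta,\beta}(y\mid x)].\tag{3}$$

Here $0\cdot\infty=0$, $e^{-\infty}=0$ and $\log0=-\infty$. When every $\beta_j$ is infinite, $A(\beta)=0$ and exactly the terms with $f(z)=y$ survive in (2). Hence $p_{\theta,\infty}(y\mid x)=p_\theta(y\mid x)$.

**Relaxation as noise.** Fix $x$ and draw $z\sim p_\theta(\cdot\mid x)$. Then, independently for each $j$, draw a noisy test result $w_j\in\mathcal Y_j$, giving relative weight $1$ to the correct value $\pi_j(f(z))$ and $e^{-\beta_j}$ to each other value.

**Proposition 2.3.** *In this experiment,*

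$$p_{\theta,\beta}(y\mid x)=\mathbb P\bigl[w=\pi(y)\text{ and }\mathbb T(z,y)=1\bigr].\tag{4}$$

*These events are disjoint for distinct $y$, so $\sum_y p_{\theta,\beta}(y\mid x)\le1$.*

The point is that (1) already lists the normalizers of the $k$ draws; see Appendix A.

## 3 Analysis

We consider three questions, with proofs in Appendix B:

1. **Consistency:** Which distributions result from optimizing $\theta$ and $\beta$ together?
2. **Exact supervision:** When does this optimization force $\beta=\infty$?
3. **Effect on loss:** How much accuracy can we lose by holding $\beta$ fixed?

**Consistency.** The following is the main theorem of [1].

**Theorem 3.1.** *Assume that $p^*(y\mid x)=p_{\theta^*}(y\mid x)$ for all $x,y$. Then $(\theta^*,\infty)$ minimizes $L$, and every global minimizer $(\theta,\beta)$ satisfies $p_{\theta,\beta}(y\mid x)=p^*(y\mid x)$.*

As usual, equality of conditional distributions means equality for all $y$ and $p^*$-almost all $x$, since $L$ does not see null sets of inputs.

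The idea is to add the total mass $\sum_y p_{\theta,\beta}(y\mid x)$ to the loss. This adds at most $1$ everywhere and exactly $1$ at the truth. The new objective has one term for each output, and the truth minimizes each term separately.

**Exact supervision.** Theorem 3.1, like its statement in [1], concerns $p_{\theta,\beta}$. It need not identify $p_\theta$, because noise can compensate for an overconfident model. For example, let $y=z$ be a Bernoulli variable, with the single test $\pi_1(y)=y$ and $\mathbb T\equiv1$. If $p^*(1)=2/3$, then $p_\theta(1)=5/6$ with $\beta=\log3$ is also optimal, since $\frac56\cdot\frac34+\frac16\cdot\frac14=\frac23$.

Redundancy among the tests removes this ambiguity. Call coordinate $j$ *free* if the set $\pi(f(\mathcal Z))$ is closed under replacing the $j$th entry by any element of $\mathcal Y_j$.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that $p_\theta(z\mid x)$ is always positive, as in an exponential family. Then every global minimizer has $\beta_j=\infty$ for each $j$ that is not free. If no coordinate is free, every global minimizer satisfies $p_\theta(y\mid x)=p^*(y\mid x)$.*

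In Example 2.2 the counts must sum to $n$, so no coordinate is free.

**Effect on loss.** We now allow misspecification. Let $L^*=\inf_\theta L(\theta,\infty)$ and $\beta_{\min}=\min_j\beta_j$.

**Proposition 3.3.** *If $\beta_{\min}>0$ and $\theta^*_\beta$ minimizes $L(\cdot,\beta)$, then*

$$\mathbb E_{p^*}\bigl[1-p_{\theta^*_\beta}(y\mid x)\bigr]\le\frac{1-e^{-L^*}}{1-e^{-\beta_{\min}}}.\tag{5}$$

*Over general model families, equality is attainable for all values $0<L^*\le\beta_{\min}<\infty$.*

The bound comes from one application of Jensen's inequality. It implies [1, Proposition 3.1], which has the larger numerator $L^*$. It is nontrivial exactly when $L^*<\beta_{\min}$, matching the threshold for complete failure in [1, Lemma 3.2].

## 4 Related Work and Discussion

The closest work is the original proof [1], and we know of no other published proof of Theorem 3.1. That proof is already short, and ours rests on the same underlying facts: the product form of the penalties and the concavity of the logarithm. The savings are in how these facts are used. Disjointness of events replaces the reindexing, enlargement and factorization of a sum in [1, Proposition 2.5]. One termwise comparison then replaces both the entropy decomposition and the appeal to Gibbs' inequality. It gives optimality and the equality case together, including at outputs of probability zero.

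Both devices are classical. The noise in Section 2 is a multivalued form of Warner's randomized response [2]. Raghunathan et al. [3] use randomized response as indirect supervision, and Wang, Ning and Roth [4] study supervision through unknown noise channels, noting the similarity to [1]. Adding the total mass to a log-loss is the Poisson transform [5, 6]. The resulting comparison is the termwise nonnegativity of the I-divergence [7], which is also a standard route to Gibbs' inequality.

The two complements also have precedents. Ambiguity between a model and its noise rate is familiar from learning with noisy labels [8]. The proof of Proposition 3.3 keeps the two-sided bound on the penalty from [1] and changes how it is averaged, and the tightness example adapts the idea of their Lemma 3.2.

Finally, Appendix B.1 uses only that the relaxed model has mass at most one and contains the truth. It therefore applies to any family of noise distributions for $w$ that includes the noiseless one. Whether correlated noise can make inference cheaper is a natural next question.

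## A Proofs for Section 2

*Proof of Proposition 2.3.* In draw $j$, the value $\pi_j(y)$ has weight $e^{\beta_j\psi_j(z,y)}$ out of a total of $1+(|\mathcal Y_j|-1)e^{-\beta_j}$. By independence, the exponential in (2) is therefore $\mathbb P[w=\pi(y)\mid z]$, which gives (4). The events are disjoint because $\pi$ is injective. $\square$

## B Proofs for Section 3

### B.1 Consistency

*Proof of Theorem 3.1.* For $a\ge0$, the function $t-a\log t$ on $[0,\infty)$ has its unique minimum at $t=a$, as its derivative $1-a/t$ shows. Abbreviate $p=p_{\theta,\beta}(y\mid x)$ and $p^*=p^*(y\mid x)$. Using first $\sum_y p\le1$ and then this scalar fact,

$$1+L(\theta,\beta)\;\ge\;\mathbb E_x\sum_y\bigl(p-p^*\log p\bigr)\;\ge\;\mathbb E_x\sum_y\bigl(p^*-p^*\log p^*\bigr)\;=\;1+L(\theta^*,\infty).$$

The right side is finite because $\mathcal Y$ is finite. Thus $(\theta^*,\infty)$ is a minimizer, and the second inequality is strict unless $p=p^*$ for all $y$ and almost all $x$. $\square$

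### B.2 Exact supervision

*Proof of Corollary 3.2.* Given a minimizer, choose $x$ with $p_{\theta,\beta}(\cdot\mid x)=p^*(\cdot\mid x)$. This distribution has mass one on $f(\mathcal Z)$, so (4) gives $w\in\pi(f(\mathcal Z))$ almost surely. If $\beta_j<\infty$, then $w$ has positive probability of equaling any vector that agrees with some $\pi(f(z))$ outside coordinate $j$. Hence $j$ is free. If no coordinate is free, then $\beta=\infty$ and $p_\theta=p_{\theta,\infty}=p^*$. $\square$

### B.3 Effect on loss

*Proof of Proposition 3.3.* Put $c=1-e^{-\beta_{\min}}$ and $u_\theta=e^{A(\beta)}p_{\theta,\beta}(y\mid x)$. Then $u_\theta$ is the mean over $z$ of $\mathbb T e^{\beta^\top\psi}$, which equals $1$ when $f(z)=y$ and lies in $[0,1-c]$ otherwise. Thus

$$p_\theta(y\mid x)\le u_\theta\le1-c\bigl(1-p_\theta(y\mid x)\bigr).$$

Since $\theta^*_\beta$ maximizes $\mathbb E_{p^*}[\log u_\theta]$, the lower bound gives $\mathbb E_{p^*}[\log u_{\theta^*_\beta}]\ge-L^*$. Jensen's inequality and the upper bound now give

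$$e^{-L^*}\le\mathbb E_{p^*}[u_{\theta^*_\beta}]\le1-c\,\mathbb E_{p^*}\bigl[1-p_{\theta^*_\beta}(y\mid x)\bigr],$$

which is (5).

For tightness, fix $0<\ell\le b<\infty$ and set $\varepsilon=(1-e^{-\ell})/(1-e^{-b})$. Let $f$ be the identity on $\{0,1\}^2$, with coordinate projections, $\mathbb T\equiv1$ and $\beta=(b,\infty)$. Let the observed output always be $00$, and take a family of two models. The first puts mass $e^{-\ell}$ on $00$ and the rest on $01$. The second puts mass $1-\varepsilon$ on $00$ and the rest on $10$. Since $1-\varepsilon\le e^{-\ell}$, we have $L^*=\ell$. Both models have $u_\theta=e^{-\ell}$, so the second minimizes the relaxed loss, and its error is $\varepsilon$. $\square$
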